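\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}

\begin{document}

\title[Complexity of a derivative-free LM algorithm via a potential function]
{A short proof of the complexity bound for a derivative-free Levenberg-Marquardt algorithm via a potential function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the high probability complexity bound of Chen and Fan for the Levenberg-Marquardt algorithm with orthogonal spherical smoothing. Until the gradient is small, a single nonnegative potential falls by at least one with probability at least $9/10$, and never rises by more than one. The bound follows at once, with better constants. It contains an additive logarithmic term that is missing from the original statement, and an example shows that such a term is necessary.
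\end{abstract}

\maketitle

\section{Introduction}

Fitting a model to observations often leads to the nonlinear least squares problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x)=\frac12\|r(x)\|^2,
\end{equation}
where $r:\R^n\to\R^m$ has a continuous Jacobian $J$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For the case in which only values of $r$ are accessible, Chen and Fan \cite{CF} designed a Levenberg-Marquardt (LM) algorithm that replaces $J$ by difference quotients along $b$ random orthonormal directions. Let $K_\epsilon$ be the first index $k$ with $\|\nabla f(x_k)\|\le\epsilon$. Their main result \cite[Theorem 4.7]{CF} reads
\begin{equation}\label{CF}
\P\left(K_\epsilon\le\left\lceil\frac{2\beta}{\delta\kappa_\theta^2\epsilon^2}\right\rceil\right)
\ge 1-\exp\left(-\frac{\delta\beta}{2\kappa_\theta^2\epsilon^2}\right),
\end{equation}
where $\beta$, $\kappa_\theta$ and $\delta\in(0,\frac12)$ are explicit constants recalled below.

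The proof in \cite{CF} has two parts. First, the bias and the variance of the gradient model are estimated, and Chebyshev's inequality shows that the model is accurate with probability at least $\frac12$. The second part follows Gratton et al.\ \cite{GRVZ15,GRVZ18}. The squared step size parameters are shown to be summable, the accurate iterations with large and with small parameter are counted separately, and the total is compared with a Chernoff bound.

Counting is also the usual route for related methods. Cartis and Scheinberg \cite{CS} used it for bounds in expectation, and Cartis et al.\ \cite{CFS} and Scheinberg and Xie \cite{SX} for tail bounds. Blanchet et al.\ \cite{BCMS} combined a potential, formed from the objective and the squared trust-region radius, with a renewal-reward argument. Recently, Dzahini et al.\ \cite{DSC} replaced that argument by a direct count based on summability.

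Two other lines of work supply ideas that we use. Kozak et al.\ \cite{KMRTV} compared orthogonal finite differences with the projected gradient, and random subspace methods \cite{CFS,CR,ChS} ask only that the projection retain a fraction of the gradient norm. In drift analysis, Akimoto et al.\ \cite{AAG} studied an evolution strategy on the sphere function through a potential that penalizes too large and too small step sizes logarithmically. Exponentiating a potential to obtain tail bounds is a classical device, see Hajek \cite{Hajek}.

In this paper, we replace both parts of the proof in \cite{CF}. Since the LM step stays in the span of the sampled directions, one identity and Markov's inequality take the place of the bias and variance estimates. Next, we add the scaled optimality gap to the logarithmic distance of the LM parameter from a threshold. A one-step inequality for this sum takes the place of the summability lemma, the counting lemma and the Chernoff bound. Under the assumptions of \cite{CF}, we obtain
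\begin{equation}\label{ours}
\P(K_\epsilon\le k)\ge 1-e^{-k/12}\quad\text{for all integers}\quad
k\ge\frac{4\beta}{\kappa_\theta^2\epsilon^2}+2N_\epsilon,
\end{equation}
where $N_\epsilon$ is logarithmic in $1/(\theta_0\epsilon)$ and $\theta_0$ is the initial parameter. No result of the works cited above is used in the proof.

The term $N_\epsilon$ corrects an oversight: as printed, \eqref{CF} is false for very small $\theta_0$. The sum in \cite[Lemma 4.3]{CF} leaves out the initial iterations, and restoring them changes $\beta$ into $\beta+\beta_0$, with $\beta_0$ given in \eqref{delta}. We show that \eqref{ours} implies this corrected theorem in its whole range. It also implies \eqref{CF} exactly as printed whenever $\theta_0$ is not too small or $\epsilon$ is small enough.

The rest of the paper proceeds as follows. Section \ref{sec2} relates the gradient model to a random projection of the gradient. Section \ref{sec3} recalls the algorithm and examines a single iteration. The complexity bounds are proved in Section \ref{sec4}. Finally, Section \ref{sec5} gives the counterexample to the printed statement.

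\section{Approximating projected gradients via orthogonal spherical smoothing}\label{sec2}

In this section, we show that the gradient model is close to a multiple of a projected gradient, and that the projection rarely loses much length.

Let $1\le b\le n$ and $\gamma>0$, and let $U=[u_1,\ldots,u_b]$ be uniformly distributed over the $n\times b$ matrices with orthonormal columns. The approximate Jacobian of \cite{CF} is
\begin{equation}\label{JA}
\tilde J(x)=\frac{n}{b}\sum_{j=1}^b\frac{r(x+\gamma u_j)-r(x)}{\gamma}\,u_j^T .
\end{equation}
Denote by $\Pi=UU^T$ the orthogonal projector onto the range of $U$, and put
\begin{equation}\label{xi1}
\tau=\frac bn,\qquad \xi_1=\sqrt{2\left(\frac nb-1\right)},\qquad\text{so that}\quad 1-\tau\le\frac{\xi_1^2}{2}.
\end{equation}

\begin{assumption}\label{ass1}
The Jacobian $J$ is Lipschitz continuous on $\R^n$ with constant $\kappa_{lj}$. We denote by $\kappa_{\max}$ a common Lipschitz constant of its rows.
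\end{assumption}

By Taylor's formula, the remainder $R(x,s)=r(x+s)-r(x)-J(x)s$ satisfies
\begin{equation}\label{taylor}
\|R(x,s)\|\le\tfrac12\min\{\kappa_{lj},\sqrt m\,\kappa_{\max}\}\,\|s\|^2 .
\end{equation}

\begin{lemma}\label{lem:proj}
Under Assumption \ref{ass1}, for every $U$,
\[
\|\tau\tilde J(x)^Tr(x)-\Pi\nabla f(x)\|\le\tfrac12\sqrt{bm}\,\kappa_{\max}\gamma\,\|r(x)\| .
\]
\end{lemma}

\begin{proof}
Since $\nabla f(x)=J(x)^Tr(x)$, the vector on the left equals
\[
\frac1\gamma\sum_{j=1}^b\big(r(x)^TR(x,\gamma u_j)\big)u_j .
\]
The bound follows from \eqref{taylor} and the orthonormality of the $u_j$.
\end{proof}

\begin{lemma}\label{lem:markov}
If $\xi_1\le\frac13$, then $\P\big(\|\Pi v\|\ge(1-\xi_1)\|v\|\big)\ge\frac9{10}$ for every $v\in\R^n$.
\end{lemma}

\begin{proof}
We may assume that $b<n$ and $\|v\|=1$. Each $u_j$ is uniform on the unit sphere, so $\E[(u_j^Tv)^2]=1/n$. Hence the nonnegative variable $1-\|\Pi v\|^2$ has mean $1-\tau$. By \eqref{xi1} and Markov's inequality,
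\[
\P\big(\|\Pi v\|<1-\xi_1\big)\le\frac{\xi_1^2/2}{1-(1-\xi_1)^2}=\frac{\xi_1}{4-2\xi_1}\le\frac1{10}. \qedhere
\]
\end{proof}

\section{Derivative-free LM algorithm and one-step estimates}\label{sec3}

In this section, we first recall the algorithm of \cite{CF}. Then we show that the residual decreases sufficiently unless the parameter $\theta_k$ is raised, and that a large $\theta_k$ is likely to be lowered.

Write $r_k=r(x_k)$, let $\tilde J_k$ be the approximate Jacobian at $x_k$, and set $g_k=\tilde J_k^Tr_k$. The step $d_k$ and the ratio $\rho_k$ are defined by
\begin{gather}
(\tilde J_k^T\tilde J_k+\lambda_kI)d_k=-g_k,\qquad\lambda_k=\theta_k\|g_k\|,\label{step}\\
\rho_k=\frac{Ared_k}{Pred_k}=\frac{\|r_k\|^2-\|r(x_k+d_k)\|^2}{\|r_k\|^2-\|r_k+\tilde J_kd_k\|^2}.\label{ratio}
\end{gather}

\begin{algorithm}[ht]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{The derivative-free LM algorithm of Chen and Fan}\label{alg}
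\begin{algorithmic}[1]
\REQUIRE $x_0$, $b$, $\gamma_0>0$, $\theta_0\ge\theta_{\min}>0$, $a_1>1>a_2>0$ with $a_1a_2\le1$, $0<p_0<1$, $p_0<p_1<p_2$.
\FOR{$k=0,1,2,\ldots$}
\STATE Draw $U_k$ uniformly and independently of the past. Form $\tilde J_k$ by \eqref{JA} with $x=x_k$, $\gamma=\gamma_k$, $U=U_k$.
\STATE Obtain $d_k$ and $\rho_k$ from \eqref{step} and \eqref{ratio}. Put $\gamma_{k+1}=\|d_k\|$.
\STATE Put $x_{k+1}=x_k+d_k$ if $\rho_k\ge p_0$, and $x_{k+1}=x_k$ if not. Put
\begin{equation}\label{update}
\theta_{k+1}=\begin{cases}
a_1\theta_k,&\text{if }\rho_k<p_0\text{ or }\lambda_k<p_1,\\
\theta_k,&\text{if }\rho_k\ge p_0\text{ and }p_1\le\lambda_k<p_2,\\
\max\{a_2\theta_k,\theta_{\min}\},&\text{if }\rho_k\ge p_0\text{ and }\lambda_k\ge p_2.
\end{cases}
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

In \cite{CF} it is required that $a_1a_2<1$, and $\gamma_0$ is not specified. There is also a stopping test on $\|g_k\|$, but the complexity analysis concerns the unstopped sequence, so we leave the test out. To keep the sequence defined when $g_k=0$, we then set $\rho_k=0$ and $\gamma_{k+1}=1/\theta_k$. A run with the test is an initial segment of a run of Algorithm \ref{alg}.

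The remaining hypotheses of \cite[Theorems 4.6 and 4.7]{CF} are as follows.

\begin{assumption}\label{ass2}
(i) The map $r$ is Lipschitz continuous on $\R^n$ with constant $\kappa_{lr}$.

(ii) There is $\kappa_{bj}>0$ such that $\|\tilde J_k\|\le\kappa_{bj}$ for all $k$ and all realizations.

(iii) For some $\eta\in(0,1)$, the sample size satisfies
\[
b\ge n\Big/\left(1+\frac{\eta^2(1-p_0)^2}{2(2+\eta(1-p_0))^2}\right),
\quad\text{that is,}\quad \xi_1\le\frac{\eta(1-p_0)}{2+\eta(1-p_0)} .
\]
\end{assumption}

Let $x^*$ be a global minimizer of \eqref{prob}, and abbreviate
\[
L=\kappa_{lr}^2+\kappa_{lj}\|r_0\|,\qquad \sigma=(1-\eta)(1-p_0),\qquad
h=\frac{p_0}{2}\min\left\{\frac{p_1^2}{\kappa_{bj}^2},p_1\right\}.
\]
To allow an exact comparison, we keep the constants of \cite{CF}:
\begin{equation}\label{const}
\begin{aligned}
\xi_2&=\sqrt m\,\kappa_{\max}\Big(\frac{n}{\sqrt2}+1\Big)\|r_0\|,&\quad
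c_\theta&=\max\Big\{\frac1\sigma\Big(\frac{2a_1\xi_2}{1-\xi_1}+\kappa_{bj}^2+2L\Big),\,p_2\Big\},\\
\kappa_\theta&=\frac{1-\xi_1}{a_1\xi_2+c_\theta},&
\beta&=\frac{\|r_0\|^2-\|r(x^*)\|^2}{a_2^2(1-a_1^{-2})h}.
\end{aligned}
\end{equation}

Let $\mathcal F_{k-1}$ be the $\sigma$-algebra generated by $U_0,\ldots,U_{k-1}$. It determines $x_k$ and $\theta_k$. With $\Pi_k=U_kU_k^T$, define the event
\[
A_k=\big\{\|\Pi_k\nabla f(x_k)\|\ge(1-\xi_1)\|\nabla f(x_k)\|\big\}.
\]
In the terminology of \cite{CR}, it says that the subspace is well aligned. Assumption \ref{ass2}(iii) gives $\xi_1<\frac13$, so by Lemma \ref{lem:markov},
\begin{equation}\label{prA}
\P(A_k\mid\mathcal F_{k-1})\ge\tfrac9{10}.
\end{equation}

The next two lemmas are the counterparts of \cite[(4.20) and Lemma 4.4]{CF}.

\begin{lemma}\label{lem:dec}
Under Assumptions \ref{ass1} and \ref{ass2}, the sequence $\|r_k\|$ is nonincreasing. Moreover, for each $k$, either $\theta_{k+1}=a_1\theta_k$, or
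\begin{equation}\label{dec}
\theta_{k+1}\le\theta_k\quad\text{and}\quad\|r_k\|^2-\|r_{k+1}\|^2\ge\frac{a_2^2h}{\theta_{k+1}^2}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $g_k\ne0$. Put $w_k=-g_k^Td_k=\|\tilde J_kd_k\|^2+\lambda_k\|d_k\|^2$. The matrix in \eqref{step} has its eigenvalues in $[\lambda_k,\kappa_{bj}^2+\lambda_k]$, and $Pred_k=2w_k-\|\tilde J_kd_k\|^2$. Therefore
\begin{equation}\label{basic}
\|d_k\|\le\frac1{\theta_k},\qquad
\theta_k^2w_k\ge\frac{\lambda_k^2}{\kappa_{bj}^2+\lambda_k},\qquad
w_k\le Pred_k\le2w_k .
\end{equation}
In particular $Pred_k>0$, so accepted steps reduce the residual. If $\theta_{k+1}\ne a_1\theta_k$, then \eqref{update} gives $\rho_k\ge p_0$, $\lambda_k\ge p_1$ and $a_2\theta_k\le\theta_{k+1}\le\theta_k$. Hence
\[
\|r_k\|^2-\|r_{k+1}\|^2\ge p_0w_k\ge\frac{p_0p_1^2}{(\kappa_{bj}^2+p_1)\theta_k^2}
\ge\frac{h}{\theta_k^2}\ge\frac{a_2^2h}{\theta_{k+1}^2}. \qedhere
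\]
\end{proof}

\begin{lemma}\label{lem:force}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let $k\ge1$. If $A_k$ occurs and $\kappa_\theta\theta_k\|\nabla f(x_k)\|\ge1$, then $\theta_{k+1}=\max\{a_2\theta_k,\theta_{\min}\}$.
\end{lemma}

\begin{proof}
We have to show that $\lambda_k\ge p_2$ and $\rho_k\ge p_0$. Since $\gamma_k\le1/\theta_{k-1}\le a_1/\theta_k$ and $\|r_k\|\le\|r_0\|$, Lemma \ref{lem:proj} yields
\begin{equation}\label{err}
\|\tau g_k-\Pi_k\nabla f(x_k)\|\le a_1\xi_2/\theta_k .
\end{equation}
Thus
\[
\lambda_k\ge\theta_k\|\tau g_k\|\ge(1-\xi_1)\theta_k\|\nabla f(x_k)\|-a_1\xi_2\ge c_\theta\ge p_2 .
\]

By \eqref{step} and \eqref{JA}, the step $d_k=-\lambda_k^{-1}\tilde J_k^T(r_k+\tilde J_kd_k)$ lies in the range of $U_k$. So by \eqref{basic} and \eqref{err},
\[
\nabla f(x_k)^Td_k=(\Pi_k\nabla f(x_k))^Td_k\le-\tau w_k+a_1\xi_2/\theta_k^2 .
\]
Together with \eqref{taylor} and Assumption \ref{ass2}(i), this gives
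\begin{align*}
Ared_k&=-2\nabla f(x_k)^Td_k-2r_k^TR(x_k,d_k)-\|r(x_k+d_k)-r_k\|^2\\
&\ge2\tau w_k-(2a_1\xi_2+L)/\theta_k^2 .
\end{align*}
Now $\tau-p_0\ge\sigma$, because $1-\tau\le\xi_1^2/2\le\eta(1-p_0)$. Also, \eqref{basic} gives $Pred_k\le2w_k$ and $\theta_k^2w_k\ge\lambda_k-\kappa_{bj}^2$. Consequently,
\[
\theta_k^2(Ared_k-p_0Pred_k)\ge2\sigma(c_\theta-\kappa_{bj}^2)-(2a_1\xi_2+L)\ge0,
\]
where the last step uses $\sigma<1$ and $\sigma c_\theta\ge2a_1\xi_2+\kappa_{bj}^2+2L$. Hence $\rho_k\ge p_0$.
\end{proof}

\section{Worst-case complexity}\label{sec4}

In this section, we introduce the potential, bound its change in one iteration, and deduce the tail bound for $K_\epsilon$.

Fix $0<\epsilon<1/(\kappa_\theta\theta_0)$. Define a threshold $\bar\theta$ and the level of a number $\theta>0$ by
\[
\bar\theta=\frac1{\kappa_\theta\epsilon}>\theta_0,\qquad
\ell(\theta)=\big\lfloor\log_{a_1}(\theta/\bar\theta)\big\rfloor .
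\]
If $\theta<\bar\theta$, then $a_1^j\theta<\bar\theta$ for the integers $0\le j<|\ell(\theta)|$, so that
\begin{equation}\label{geom}
1\le|\ell(\theta)|\le\sum_{j=0}^\infty\Big(\frac{\bar\theta}{a_1^j\theta}\Big)^2=\frac{\bar\theta^2}{(1-a_1^{-2})\theta^2}.
\end{equation}
The potential is
\begin{equation}\label{pot}
V_k=|\ell(\theta_k)|+2\bar\theta^2\,\frac{\|r_k\|^2-\|r(x^*)\|^2}{a_2^2(1-a_1^{-2})h}\ \ge0 .
\end{equation}
Its initial value is
\[
V_0=N_\epsilon+\frac{2\beta}{\kappa_\theta^2\epsilon^2},\qquad\text{where}\quad
N_\epsilon=|\ell(\theta_0)|=\Big\lceil\log_{a_1}\frac1{\kappa_\theta\theta_0\epsilon}\Big\rceil .
\]

\begin{lemma}\label{lem:pot}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let $\|\nabla f(x_k)\|>\epsilon$. Then $V_{k+1}\le V_k+1$. If $A_k$ occurs, then $V_{k+1}\le V_k-1$.
\end{lemma}

\begin{proof}
The second term of \eqref{pot} never increases. Note also that Lemma \ref{lem:force} applies whenever $A_k$ occurs and $\theta_k\ge\bar\theta$, since then $k\ge1$. By Lemma \ref{lem:dec}, there are three cases.

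\emph{Case 1: $\theta_{k+1}=a_1\theta_k$.} The level rises by exactly one, so $V_{k+1}\le V_k+1$. If $A_k$ occurs, Lemma \ref{lem:force} forces $\theta_k<\bar\theta$. Then the level was negative, and its absolute value falls by one.

\emph{Case 2: $\bar\theta\le\theta_{k+1}\le\theta_k$.} Here $0\le\ell(\theta_{k+1})\le\ell(\theta_k)$, so $V_{k+1}\le V_k$. If $A_k$ occurs, Lemma \ref{lem:force} and $\theta_{k+1}>\theta_{\min}$ give $\theta_{k+1}=a_2\theta_k\le\theta_k/a_1$. Then the level falls by at least one.

\emph{Case 3: $\theta_{k+1}\le\theta_k$ and $\theta_{k+1}<\bar\theta$.} Put $q=|\ell(\theta_{k+1})|\ge1$. The first term of \eqref{pot} rises by at most $q$. By \eqref{dec} and \eqref{geom}, the second term falls by at least $2q$. Hence $V_{k+1}\le V_k-1$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let $0<\epsilon<1/(\kappa_\theta\theta_0)$. Then
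\[
\P(K_\epsilon\le k)\ge1-e^{-k/12}\quad\text{for every integer}\quad
k\ge\frac{4\beta}{\kappa_\theta^2\epsilon^2}+2N_\epsilon .
\]
\end{theorem}

\begin{proof}
Let $W_k=2^{V_k}$ if $K_\epsilon>k$, and $W_k=0$ otherwise. This variable is $\mathcal F_{k-1}$-measurable. By Lemma \ref{lem:pot} and \eqref{prA},
\[
\E[W_{k+1}\mid\mathcal F_{k-1}]\le\Big(\frac9{10}\cdot\frac12+\frac1{10}\cdot2\Big)W_k=\frac{13}{20}W_k .
\]
Since $V_k\ge0$, it follows that for $k\ge2V_0$,
\[
\P(K_\epsilon>k)\le\E[W_k]\le2^{V_0}\Big(\frac{13}{20}\Big)^k\le\Big(\frac{169}{200}\Big)^{k/2}\le e^{-k/12},
\]
because $169/200=0.845<e^{-1/6}=0.846\ldots$.
\end{proof}

It remains to put this bound in the form of \cite[Theorems 4.6 and 4.7]{CF}. For $a_1a_2<1$, define
\begin{equation}\label{delta}
\delta=\frac12-\frac{\ln a_1}{\ln(a_1/a_2)}\in\Big(0,\frac12\Big),\qquad
\beta_0=\frac{1}{(1-a_1^{-2})\theta_0^2}.
\end{equation}

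\begin{theorem}\label{thm:CF}
Let Assumptions \ref{ass1} and \ref{ass2} hold, let $a_1a_2<1$ and $0<\epsilon\le a_2/(\kappa_\theta\theta_0)$, and put $B=\beta+\beta_0$. Then for every integer $k\ge2B/(\delta\kappa_\theta^2\epsilon^2)$ with $k\ge1$,
\begin{equation}\label{rate}
\P\left(\min_{0\le l\le k}\|\nabla f(x_l)\|\le\Big(\frac{2B}{\delta\kappa_\theta^2k}\Big)^{1/2}\right)
\ge1-\exp\Big(-\frac{\delta^2}{4}k\Big),
\end{equation}
and
\begin{equation}\label{wcc}
\P\left(K_\epsilon\le\left\lceil\frac{2B}{\delta\kappa_\theta^2\epsilon^2}\right\rceil\right)
\ge1-\exp\Big(-\frac{\delta B}{2\kappa_\theta^2\epsilon^2}\Big).
\end{equation}
The same is true with $B=\beta$ if $\beta_0\le(\delta^{-1}-2)\beta$ and also, for any fixed $\theta_0$, if $\epsilon$ is sufficiently small.
\end{theorem}

\begin{proof}
We may assume $\beta>0$, as otherwise $\nabla f(x_0)=0$. For $0<t\le\epsilon$, the number $\kappa_\theta^2t^2N_t$ is at most $\beta_0$ by \eqref{geom}, and it tends to zero with $t$. Since $\delta<\frac12$, in each of the stated cases
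\[
B/\delta\ge2\beta+\kappa_\theta^2t^2N_t\qquad\text{for all }t\in(0,\epsilon].
\]
Take $t=(2B/(\delta\kappa_\theta^2k))^{1/2}\le\epsilon$. The last inequality then reads $k\ge4\beta/(\kappa_\theta^2t^2)+2N_t$, so Theorem \ref{thm:main} gives $\P(K_t\le k)\ge1-e^{-k/12}$. As $\delta^2/4<1/12$, this proves \eqref{rate}. The choice $k=\lceil2B/(\delta\kappa_\theta^2\epsilon^2)\rceil$ yields \eqref{wcc}.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} also shows that \eqref{CF} holds with the original $\beta$, for all $\theta_0$ and all admissible $\epsilon$, once $2N_\epsilon$ is added to the number of iterations. In addition, it covers the case $a_1a_2=1$, in which $\delta=0$ and \eqref{CF} gives no information. The experiments in \cite{CF} use $a_1=4$ and $a_2=\frac14$, and so fall under this case. They also use $b=n$. Then every $A_k$ occurs, and Lemma \ref{lem:pot} gives $K_\epsilon\le V_0$ for every realization.
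\end{remark}

\section{Dependence on the initial parameter}\label{sec5}

In this section, we show that a term of order $\log(1/\theta_0)$ cannot be avoided.

\begin{example}
Consider \eqref{prob} with $n=m=b=1$ and
\[
r(x)=\sqrt{x^2+15},\qquad x_0=1,\qquad\gamma_0=1,\qquad\theta_0=\theta_{\min}\le\tfrac14 .
\]
Here $\nabla f(x)=x$ and $r_0=4$. Assumptions \ref{ass1} and \ref{ass2} hold with $\kappa_{lj}=\kappa_{\max}=\kappa_{lr}=\kappa_{bj}=1$.

Suppose that $x_k=1$, $\theta_k\le\frac14$ and $\gamma_k\ne2$. For either direction $U_k=\pm1$, the difference quotient satisfies $0<|\tilde J_k|<1$. By \eqref{step},
\[
|d_k|=\frac{4}{|\tilde J_k|+4\theta_k}>2 .
\]
Thus $|x_k+d_k|>1$, and the step is rejected. So $x_{k+1}=1$, $\theta_{k+1}=a_1\theta_k$ and $\gamma_{k+1}>2$. By induction, every realization satisfies
\[
K_{1/2}>\log_{a_1}\frac1{4\theta_0}.
\]

The constants $\beta$, $\kappa_\theta$ and $\delta$ do not depend on $\theta_0$. Hence, for $\epsilon=\frac12$ and all sufficiently small $\theta_0$, the condition $\epsilon\le a_2/(\kappa_\theta\theta_0)$ of \cite{CF} is met, but the left side of \eqref{CF} is zero and the right side is positive. Since $N_{1/2}=\log_{a_1}(1/\theta_0)+O(1)$ as $\theta_0\to0$, the dependence on $\theta_0$ in Theorem \ref{thm:main} is asymptotically optimal up to a factor of two.
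\end{example}

\end{document}
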